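# On the Threshold of the Order-based Representation in the Planted Clique Covering Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Order-based heuristics for the (vertex) clique covering problem, such as iterated greedy (IG), search over permutations and learn about the graph only from a greedy decoder. We determine, up to a polylogarithmic factor, how many planted cliques such heuristics can handle with few decodings. Let $n$ vertices be assigned independently and uniformly to $k$ cliques, let other pairs be joined with probability $p\le 1/2$, and put $k_*=\min_{L\ge1}n^{1/L}p^{-(L-1)/2}$, where $L$ is an integer. Three results hold with high probability. First, if $k\ge Tk_*\ln^4n$, then any order-based algorithm making $T$ adaptive decodings obtains only coverings with at least $n/(11\lceil\log_{1/p}n\rceil)$ classes, whatever its computing power. Secondly, if $k\le k_*/\ln^4n$, then $O(\log n)$ decodings suffice to find the optimum. Thirdly, if $p\le n^{-\alpha}$ for a fixed $\alpha>0$ and $k\le k_*/\ln^7n$, then IG itself finds the optimum with its first move, provided that this is a reverse or a largest first move.

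**Categories and Subject Descriptors:** I.2.8 [Problem Solving, Control Methods, and Search]: Heuristic methods; G.2.2 [Discrete Mathematics]: Graph Theory

**General Terms:** Algorithms, Theory

**Keywords:** Clique Covering, Order-based Representation, Iterated Greedy, Planted Cliques, Lower Bounds

## 1. INTRODUCTION

Let $G=[V,E]$ be a graph on $n$ vertices. The *clique covering problem* (CCP) asks for a partition of $V$ into as few cliques as possible, or equivalently, for an optimal coloring of the complement of $G$.

In the *order-based representation*, a solution is encoded as a permutation of $V$. The decoder, *greedy clique covering* (GCC), takes the vertices in this order. It puts each vertex into the oldest class whose members are all adjacent to it, and opens a new class if there is none. We call one run of GCC a *decoding*. *Iterated greedy* (IG) begins with a random permutation. It then repeatedly lists the current classes as blocks, reorders the blocks and decodes again. The standard reorderings are the *reverse*, *largest first* and *random* moves [5, 6].

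Chalupa [1] showed that GCC runs in linear time and tested IG on graphs with planted cliques. Large cliques were found quickly, while small cliques lay at the edge of a harder region, whose position depends on the density of the other edges. This raises two questions. Where does the hard region begin? Could better mutations, crossovers or populations move it?

In this work, we answer both questions up to polylogarithmic factors, for $k$ cliques planted by independent uniform labels and inter-clique edge probability $p\le1/2$. The boundary is
$$k_*=\min_{L=1,2,\dots}\; n^{1/L}\,p^{-(L-1)/2}.$$

- If $k\ge Tk_*\ln^4n$, no algorithm that sees $G$ only through $T$ decodings gets below $n/(11\lceil\log_{1/p}n\rceil)$ classes (Theorem 1).
- If $k\le k_*/\ln^4n$, then $O(\log n)$ decodings give the optimum. For constant $p$, two decodings are enough (Theorem 2).
- If $p\le n^{-\alpha}$ for a fixed $\alpha>0$ and $k\le k_*/\ln^7n$, then IG reaches the optimum in its second decoding when its first move is reverse or largest first (Theorem 3).

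All three statements hold with high probability. The boundary therefore belongs to the representation, and on sparse graphs a single move of IG essentially attains it.

## 2. RELATED WORK

IG was introduced by Culberson [5]. Culberson and Luo [6] mapped its behavior on random graphs with hidden colorings experimentally, and found a ridge of hard instances. The running time bounds in [1] concern two sparsely connected cliques, disjoint unions of such pairs, or runs that are assumed to keep a favorable structure in every iteration. Later work studied paths and worst-case instances [2], as well as triangle-free graphs and some sparse network models [3]. We are not aware of an earlier threshold result for IG on planted instances.

The closest lower bound is due to Kučera [11]. There are graphs with chromatic number at most $n^\varepsilon$ on which greedy coloring in a random order uses $\Omega(n/\log n)$ colors with overwhelming probability. That result concerns independent random orders. In Theorem 1, each order may depend on all earlier outputs.

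Rácz and Schiffer [13] determined, up to logarithmic factors, how many adaptive edge queries are needed to find a planted clique. Such bounds do not apply here, since one decoding may inspect a quadratic number of pairs. Jerrum [9] and Chen, Mossel and Zadik [4] showed that the Metropolis process misses large planted cliques. Their obstacle, the difficulty of collecting the first few vertices of the clique, is also ours, but their proofs concern specific Markov chains.

For $p=1/2$, our model is that of Kothari, Vempala, Wein and Xu [10]. Unrestricted polynomial-time algorithms solve it for $k$ up to about $\sqrt n$, and [10] gives evidence of hardness beyond that point.

Two of our tools are borrowed. Lemma 2 is a version of the satisfiability coding lemma of Paturi, Pudlák and Zane [12]. Section 6 exposes the greedy classes one at a time, a standard device in the analysis of greedy coloring of random graphs, which began with [7].

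## 3. GRAPHS WITH PLANTED CLIQUES AND THE THRESHOLD

### 3.1 The Model

Let $V=\{1,\dots,n\}$, $1\le k\le n$ and $0<p\le1/2$. Each vertex $v$ gets an independent uniform label $\sigma(v)\in\{1,\dots,k\}$. The sets $V_a=\sigma^{-1}(a)$ are called *parts*. Each pair $uv$ gets an independent bit $\xi_{uv}$, equal to 1 with probability $p$. It is an edge if $\sigma(u)=\sigma(v)$ or $\xi_{uv}=1$. We write
$$r=n/k,\qquad b=1/p,\qquad \lambda=\lceil\log_bn\rceil .$$
Thus $p^\lambda\le1/n$ and $\lambda\le2\ln n$. We always take $n$ large, and *whp* means with probability $1-o(1)$. A class is *pure* if it lies inside one part.

An *order-based algorithm* knows $n$, $k$ and $p$. It submits permutations one after another and sees the covering that GCC returns for each. It has no other access to $G$, but it may use randomness and unlimited computation. This covers IG with any block moves, and evolutionary algorithms whose fitness and operators depend only on the permutations and their decoded coverings.

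Define
$$\Phi(x)=\prod_{j\ge0}\max(1,xp^j).$$
For $x\ge1$ we have $\Phi(x)=\max_{L\ge1}x^Lp^{L(L-1)/2}$, and $\Phi(x)/x$ is nondecreasing. It follows that $1\le k_*\le n$ and
$$\Phi(k_*)=n,\qquad \Phi(pk_*)=n/k_*,\qquad \Phi(x)\le xn/k_*\quad(1\le x\le k_*).\tag{1}$$
From now on, $L$ denotes a minimizer in the definition of $k_*$. Comparing the terms $L$ and $L-1$ of the maximum at $x=k_*$ gives
$$k_*^L=n\,b^{L(L-1)/2},\qquad b^{L-1}\le k_*,\qquad L\le\lambda+1.\tag{2}$$

The intuition is as follows. A pure class of size $j$ takes its next member from its own part with odds of about $1:kp^j$. So about $\Phi(k)/k$ classes are opened for each one that stays pure. Finding all parts then takes about $\Phi(k)$ classes, and only $n$ vertices are available. Table 1 lists some values of the threshold.

**Table 1: The threshold $k_*$ and the corresponding clique size.**

| $p$ | $k_*$ | $n/k_*$ |
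|---|---|---|
| $n^{-1}\le p\le n^{-1/3}$ | $\sqrt{n/p}$ | $\sqrt{np}$ |
| $n^{-1/3}\le p\le n^{-1/6}$ | $n^{1/3}/p$ | $n^{2/3}p$ |
| $n^{-1/6}\le p\le n^{-1/10}$ | $n^{1/4}p^{-3/2}$ | $n^{3/4}p^{3/2}$ |
| $1/2$ | $2^{\sqrt{2\log_2n}+O(1)}$ | $n^{1-o(1)}$ |

### 3.2 Basic Properties

Let $\mathcal A$ be the event that every clique with at most $5\lambda$ vertices in each part has at most $10\lambda$ vertices.

**Lemma 1.**
We have $\Pr(\mathcal A)\ge1-n^{-16}$. If $r\ge\ln^2n$, then whp the following also hold.

(a) Every part has between $0.99r$ and $1.01r$ vertices.

(b) Every vertex has at most $\min(0.6r,\,7pr+20\ln n)$ neighbors in each part other than its own.

(c) Every clique that is not pure has at most $0.7r$ vertices.

(d) The parts form the unique optimal covering.

**Proof.**
A set of $s=10\lambda+1$ vertices with at most $5\lambda$ in each part contains at least $5\lambda s/2$ pairs with different labels. So $\mathcal A$ fails with probability at most $(np^{5\lambda/2})^s\le n^{-16}$.

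Chernoff bounds give (a) and (b). The probability that some $5\lambda$ vertices of one part have $5\lambda$ common neighbors outside it is at most $n^{10\lambda}p^{25\lambda^2}=o(1)$. Together with $\mathcal A$ and (b), this bounds the size of a clique that is not pure by $0.6r+10\lambda$, which proves (c).

For (d), take a covering with at most $k$ classes, and suppose that $j$ parts contain no class. These parts are covered by at most $j$ classes, none of them pure. By (a) and (c), this forces $j=0$. □

We will often reveal the vertices one at a time, each with its label and its edges to earlier vertices. Suppose that each new vertex is offered to a list of at most $n$ classes determined by the past. An *accident* occurs if the vertex is adjacent to all members of a class that has at least $5\lambda$ members outside the part of that vertex. The probability of any accident is at most $n^2p^{5\lambda}\le n^{-3}$.

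Call a class *large* once it has $5\lambda$ members in one part, its *owner*. Without accidents, a class that is not large has at most $10\lambda-2$ members, and a large class accepts only vertices of its owner.

## 4. ANALYSIS OF ORDER-BASED ALGORITHMS ABOVE THE THRESHOLD

In this section, we fix an algorithm making $T\ge1$ decodings and assume that $k\ge Tk_*\ln^4n$. Since $k\le n$, we have $T\le n$ and $L\ge2$. Put $w=10\lambda$ and $\Delta=wT$.

We will show that a vertex can usually be moved to many other parts without changing anything that the algorithm has seen. This limits how often the algorithm can bring vertices of one part together.

### 4.1 Tests and Exposed Parts

By conditioning on its random choices, we may assume that the algorithm is deterministic. A *test* $(u,C)$ is the step in which GCC asks whether $u$ is adjacent to all members of the class $C$. The whole run is a sequence of at most $n^3$ tests, each determined by the outcomes of the earlier ones. We extend the rule for choosing permutations arbitrarily to sequences of outcomes that no graph produces.

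*Time $\theta$* is the moment after $\theta$ tests. Let $H_\theta$ be the graph of all pairs $uu'$ such that $u'\in C$ for a test $(u,C)$ that has succeeded by time $\theta$. Every class formed so far is a clique of $H_\theta$.

A part $V_a$ is *exposed* at time $\theta$ if $H_\theta[V_a]$ has a connected component with at least $L$ vertices. An exposed part stays exposed. An unexposed part has at most $L-1$ vertices in every class formed so far.

Call $v$ a *partner* of $u$ if, at some time $\theta$, we have $uv\in H_\theta$ and the part of $v$ is unexposed. Then
$$\text{on }\mathcal A,\text{ every vertex has at most }\Delta\text{ partners.}\tag{3}$$
Indeed, assign each partner $v$ of $u$ to the decoding in which $uv$ first entered $H_\theta$. The partners assigned to one decoding lie in the class of $u$, with at most $L-1$ in each part. So there are at most $w$ of them.

### 4.2 The Information in Failed Tests

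**Lemma 2 (after [12]).**
Consider independent bits, each equal to 1 with probability $p$, divided into groups. A *clause* is a nonempty set of bits, and it is satisfied if at least one of them is 0. Fix a family of clauses, each with at most $w$ bits and with at most $L-1$ bits in any group. Call a group *critical* if some clause meets it and has all its bits outside the group equal to 1. Then the probability that all clauses are satisfied and at least $t$ groups are critical is at most $\exp(-tp^{L-1}/w)$.

**Proof.**
Put $q=p^{L-1}$ and reveal the groups in a fixed order. Let $Y$ count the groups that are the last group of some clause whose bits in earlier groups all equal 1. Revealing such a group violates the clause with conditional probability at least $q$. Hence, by induction over the groups,
$$\mathbb E\big[\mathbf 1_{\text{all satisfied}}\,(1-q)^{-Y}\big]\le1 .$$

Now average over a uniformly random order. For fixed bits, each critical group is counted in $Y$ with probability at least $1/w$. If at least $t$ groups are critical, Jensen's inequality shows that the average of $(1-q)^{-Y}$ is at least $e^{qt/w}$. □

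A part $V_a$ with $a\ne\sigma(v)$ is *pivotal for $v$* at time $\theta$ if it is unexposed, and some test that has failed by time $\theta$ would succeed if $v$ were joined to all of $V_a$. Let $\mathcal B$ be the event that every vertex has fewer than $k/4$ pivotal parts at all times.

**Lemma 3.**
$\Pr(\mathcal A\cap\mathcal B)\ge1-n^{-10}$.

**Proof.**
Fix $v$ and $\theta$. Condition on all labels and on all edges not incident with $v$. For each $a\ne\sigma(v)$, the bits $\xi_{vu}$ with $u\in V_a$ form a group. Every test now either has a fixed outcome or asks whether certain bits all equal 1.

Reveal the group of a part as soon as that part becomes exposed. Call a test *undecided* if the groups revealed before it do not determine its outcome.

On $\mathcal A$, at most $\Delta$ undecided tests succeed. To see this, consider one decoding. Such a test either adds $v$ to a class, or adds to the class of $v$ a vertex of another part that was unexposed just before the test. The added vertices form a clique with at most $L$ vertices in each part, so there are at most $w$ of them.

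For each set $g\subseteq\{1,\dots,n^3\}$ with $|g|\le\Delta$, define a simulated run. An undecided test is declared successful exactly when its index is in $g$. Other tests get their true outcomes. A group is revealed when its part becomes exposed in the simulation. The simulation reads only revealed groups. So, conditionally on the simulation up to time $\theta$, the other groups have their original product distribution.

At time $\theta$, take each undecided test that was declared to fail and whose revealed bits all equal 1. If it has between 1 and $w$ unrevealed bits, make these bits a clause. Each clause has at most $L-1$ bits in any group. By Lemma 2, the probability that all these clauses are satisfied and at least $k/4$ groups are critical is at most
$$\exp\!\big(-kp^{L-1}/(4w)\big)\le\exp\!\big(-T\ln^3n/80\big),$$
where we used (2).

Suppose that $\mathcal A$ holds, and let $g$ be the set of indices of the undecided tests that succeed in the real run. Then the simulation coincides with the real run, and all its clauses are satisfied. By $\mathcal A$, no test made up to time $\theta$ has more than $w$ unrevealed bits. Hence every pivotal part gives a critical group.

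The number of choices of $v$, $\theta$ and $g$ is at most $n(n^3+1)^{\Delta+1}=\exp(O(T\ln^2n))$. A union bound and Lemma 1 finish the proof. □

### 4.3 Relabeling a Vertex

Call a set $S\subseteq V_a$ *recorded* if there is a time $\theta$ at which

- $S$ is a component of $H_\theta[V_a]$,
- at most one vertex has degree $L$ or more in $H_\theta[S]$, and
- at most $k/4$ parts other than $V_a$ are exposed.

Let $N_\ell$ be the number of recorded sets of size $\ell$. Components at different times are nested or disjoint, so $N_\ell\le n$. Also, $N_1=n$.

**Lemma 4.**
Let $2\le\ell\le2L-2$ and $d=\min(\ell,L)-1$. Then
$$\mathbb EN_\ell\le\frac{8L\Delta\,b^d}{k}\;\mathbb EN_{\ell-1}+n^{-7}.$$

**Proof.**
For a recorded set $S$ of size $\ell$, take the first time $\theta$ as in the definition. The connected graph $H_\theta[S]$ has at least two vertices that are not cut vertices. One of them has degree at most $d$. Call the smallest such vertex the *handle* of $S$.

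Fix a set $S$ of size $\ell$ and a vertex $v\in S$. Let $\mathcal F$ be the event that $\mathcal A\cap\mathcal B$ holds and $S$ is recorded with handle $v$. Let $\mathcal F'$ be the event that $S\setminus\{v\}$ is recorded and $v$ is a partner of one of its vertices. We claim that
$$\Pr(\mathcal F)\le\frac{4b^d}{k}\Pr(\mathcal F').\tag{4}$$

Condition on all labels except $\sigma(v)$ and on all bits except $x=(\xi_{vu})_{u\ne v}$. We may assume that the vertices of $S\setminus\{v\}$ share a label $a$. Let $X$ be the set of those $x$ for which $\mathcal F$ holds when $\sigma(v)=a$. Then $\Pr(\mathcal F)=\Pr(X)/k$.

For $x\in X$, let $D(x)$ be the set of neighbors of $v$ in $H_\theta[V_a]$, so that $|D(x)|\le d$. Put
$$X'=\{x\in X:\ \xi_{vu}=1\text{ for all }u\in D(x)\}.$$
When $\sigma(v)=a$, the graph does not depend on the bits $\xi_{vu}$ with $u\in V_a$. Neither do $X$ and $D(x)$. Therefore $\Pr(X')\ge p^d\Pr(X)$.

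Let $x\in X'$ and consider the run with $\sigma(v)=a$ at time $\theta$. Call a label $a'\ne a$ *free* if $V_{a'}$ is unexposed, is not pivotal for $v$, and contains no $H_\theta$-neighbor of $v$. By $\mathcal B$ and (3), the number of free labels is at least
$$k-1-k/4-k/4-\Delta\ge k/4 .$$

Change $\sigma(v)$ to a free label $a'$ and keep all bits. All edges of $H_\theta$ remain, because $x\in X'$. So every successful test still succeeds. The only new edges join $v$ to $V_{a'}$, which is not pivotal. So every failed test still fails. The run is therefore unchanged up to time $\theta$.

In the new instance, $S\setminus\{v\}$ is a component of $H_\theta$ within its part, and no degree in it has increased. The vertex $v$ is isolated within its new part, so that part remains unexposed. Hence $\mathcal F'$ holds. Summing over the free labels gives $\Pr(\mathcal F')\ge\Pr(X')/4$, which proves (4).

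Now sum (4) over $S$ and $v$. By (3), on $\mathcal A$ at most $(\ell-1)\Delta N_{\ell-1}$ pairs $(S,v)$ satisfy $\mathcal F'$. In every case at most $n^2$ pairs do, and $N_\ell\le n$. Since $4b^d\le k$, Lemmas 1 and 3 show that the failures of $\mathcal A$ and $\mathcal B$ contribute at most $n^{-7}$. □

**Theorem 1.**
Let $p\le1/2$ and $k\ge Tk_*\ln^4n$. For every order-based algorithm making $T$ decodings, whp the following hold.

(a) All but at most $k/\ln n$ parts have fewer than $L$ vertices in every class of every covering obtained.

(b) Every covering obtained has at least $n/(11\lambda)$ classes. This is at least $r/(11\lambda)$ times the optimum.

**Proof.**
By (2), each coefficient in Lemma 4 is at most $8L\Delta k_*/k\le1/2$. Iterating the lemma and using (2) again, we get
$$\mathbb EN_L\le n\prod_{j=1}^{L-1}\frac{8L\Delta b^j}{k}+2n^{-7}=k_*\Big(\frac{8L\Delta k_*}{k}\Big)^{L-1}+2n^{-7}\le\frac{k_*}2+2n^{-7}.$$
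Consequently, $\sum_{\ell=L}^{2L-2}\mathbb EN_\ell\le2k_*$.

Inside the parts, a successful test $(u,C)$ adds only edges from $u$ to $C\cap V_{\sigma(u)}$, and this set already lies in one component. So parts become exposed one at a time, each by the merging of two components of size at most $L-1$. The resulting component has size between $L$ and $2L-2$, and only $u$ can have degree $L$ or more in it. It is recorded if at most $k/4$ parts were exposed earlier.

Let $Z$ be the number of parts exposed at the end of the run. We have shown that $\mathbb E\min(Z,k/4)\le2k_*$. By Markov's inequality, whp $Z\le k/\ln n$. This proves (a).

Since $\mathbb E\sum_a|V_a|^2\le2n^2/k$, the Markov and Cauchy–Schwarz inequalities show that whp the exposed parts contain $o(n)$ vertices. On $\mathcal A$, each class contains at most $10\lambda$ of the other vertices. This proves (b). □

## 5. ANALYSIS OF THE REPRESENTATION BELOW THE THRESHOLD

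### 5.1 A Single Decoding

**Lemma 5.**
Run GCC, in an order independent of the graph, on an instance of the model with $k$ labels and at most $n$ vertices. The expected number of classes is at most $\Phi(80\lambda k)$.

**Proof.**
Reveal the vertices one at a time, and stop after the first accident. Let $m$ be the number of classes opened until then. Stopping changes the expected number of classes by at most $n^{-2}$.

Before each step, consider a new vertex with label $a$. Let $z_a$ be the probability that no class would accept it. Let $y_a$ be the probability that no large class owned by $V_a$ would accept it. Put $Z=\sum_az_a$ and $Y=\sum_ay_a$.

A vertex refused by all large classes of its own part opens a class, joins a class that is not large, or causes the accident. There are at most $10\lambda m$ such vertices. Summing over the steps, we get
$$\mathbb E\sum Z/k=\mathbb Em,\qquad \mathbb E\sum Y/k\le10\lambda\,\mathbb Em .$$
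So steps with $Z<Y/(20\lambda)$ account for at most half of $\mathbb Em$. In any step, labels with $z_a<Z/(2k)$ account for at most half of $Z$. Call a class *promising* if it is opened by a vertex whose label $a$ satisfies $z_a\ge Y/(40\lambda k)$. The expected number of promising classes is at least $\mathbb Em/4$.

Let $C$ be a promising class, and fix $z_a$ and $Y$ at their values when it was opened. Consider a later step in which $C$ is pure and has $j$ members. The older classes have only grown, so a vertex of $V_a$ joins $C$ with probability at least $z_a/k$. The classes that were large when $C$ was opened have gained no members outside their owners. So a vertex of another part joins $C$ with probability at most $Yp^j/k$. Hence $C$ stays pure with probability at least $\prod_{j\ge1}(1+40\lambda kp^j)^{-1}$.

A part never contains two classes, since the older one would have accepted the first vertex of the younger one. So at most $k$ classes stay pure, and
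$$\mathbb Em\le4k\prod_{j\ge1}(1+40\lambda kp^j)\le4e^2k\prod_{j\ge1}\max(1,80\lambda kp^j)\le\tfrac12\Phi(80\lambda k).$$
Here we used that the terms $40\lambda kp^j$ below 1 have sum at most 2. □

Block moves never increase the number of classes [5], so Lemma 5 bounds every iteration of IG. For constant $p$, fixed $0<\varepsilon<1$ and $k\le k_*^{1-\varepsilon}$, the bound is at most $n^{(1-\varepsilon)^2+o(1)}$.

### 5.2 Finding the Optimum

Algorithm 1 extracts small pure sets, called *seeds*, from the large classes and moves them to the front of the permutation.

**Algorithm 1: Decoding in Batches**

```
   Input: n, λ and the number of batches s
1  split 1..⌊n/2⌋ into intervals B_1,...,B_s of nearly equal size
2  let B_{s+1} be the remaining vertices and R an empty list
3  for i = 1..s
4      decode [R, B_i, other vertices], ignoring the other vertices
5      for each class opened by a vertex of B_i with ≥ 15λ members
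6          append its members number 10λ+1,...,15λ (a seed) to R
7  return the decoding of [R, B_{s+1}, other vertices]
```

**Theorem 2.**
Let $p\le1/2$. Algorithm 1 makes $s+1$ decodings, and whp returns the unique optimal covering in each of the following cases.

(a) $k\le k_*/\ln^4n$ and $s=\lceil\ln n\rceil$.

(b) $k\le pk_*/\ln^2n$ and $s=1$.

**Proof.**
In both cases $r/s\ge\ln^2n$. So whp every part has at least $r/(3s)$ vertices in each of $B_1,\dots,B_s$, and at least $r/3$ in $B_{s+1}$. Reveal each vertex when it is processed as a member of its batch. Whp there is no accident, and then every seed is pure.

We also need the following property: if a seed $Q\subseteq V_a$ comes from a class $C$, then no vertex $u\notin V_a\cup C$ is adjacent to all of $Q$. Fix $u$, the batch and the index of $C$, and consider the pairs $uq$, $q\in Q$, as they are revealed.

If $u$ is revealed after $q$, the edge is present with probability $p$. If $q$ is revealed after $u$, condition on the past, on the label of $q$ and on the event that $q$ joins $C$. For the edges from $q$ to vertices outside $C$, this event says only that the older classes refused $q$. This is a decreasing event. By Harris's inequality [8], conditioning independent bits on a decreasing event does not raise the probability that a given bit is 1.

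So all $5\lambda$ edges are present with probability at most $p^{5\lambda}\le n^{-5}$, and a union bound gives the property whp.

Let $\mathcal G_i$ be the event that all the above properties hold within the first $i$ batches. On $\mathcal G_i$, decoding the list $R$ obtained from these batches gives exactly one pure class for each part that meets $R$.

Let $k_i$ be the number of parts disjoint from $R$ after batch $i$, with $k_0=k$. Take the vertices of $B_i$ that lie in the $k_{i-1}$ missing parts, and let $m_i$ be the number of classes that GCC forms on them alone. Given the earlier batches and this vertex set, they induce an instance of the model with $k_{i-1}$ labels. By Lemma 5 and (1),
$$\mathbb E[m_i\mid\text{earlier batches}]\le80\lambda k_{i-1}\,n/k_* .$$

On $\mathcal G_i$, these $m_i$ classes are exactly those opened by $B_i$ in line 4. A part that is still missing afterwards has all its vertices of $B_i$ among the first $15\lambda$ members of these classes. Hence $k_i\le45\lambda s\,m_i/r$, and
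$$\mathbb E[k_i\mathbf 1_{\mathcal G_i}]\le3600\lambda^2s\,\frac{k}{k_*}\;\mathbb E[k_{i-1}\mathbf 1_{\mathcal G_{i-1}}].$$

In case (a) the factor is $O(1/\ln n)$, so whp $k_s=0$. In case (b), Lemma 5 and (1) give $\mathbb Em_1\le\Phi(pk_*)=n/k_*$. Thus $\mathbb E[k_1\mathbf 1_{\mathcal G_1}]\le45\lambda k/k_*=o(1)$, and again whp $k_s=0$.

In line 7, after $R$ and $B_{s+1}$, there are then $k$ pure classes, and the class of $V_a$ contains $V_a\cap B_{s+1}$. Except with probability at most $nkp^{r/3}=o(1)$, no vertex outside $V_a$ is adjacent to this whole set, for any $a$. So every other vertex joins the class of its own part. Lemma 1(d) completes the proof. □

## 6. ANALYSIS OF IG ON SPARSE GRAPHS

In this section, $p\le n^{-\alpha}$ for a fixed $\alpha>0$, and $k\le k_*/\ln^7n$. Then $r\ge\ln^7n$ and $\lambda$ is bounded. Implied constants may depend on $\alpha$.

We show that the first decoding already places most of each part in a pure class. We may assume that its order is $1,\dots,n$. The *head* of a class consists of its first $h=6\lambda$ members, or of all its members if there are fewer.

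### 6.1 The Growth of One Class

Reveal the final classes $C_1,C_2,\dots$ one at a time, with the labels of their members. The class $C_c$ starts with the first vertex outside $C_1,\dots,C_{c-1}$ and is offered the other *remaining* vertices in order. Write $C(x)$ for the set of members of $C$ that precede $x$.

Given $C_1,\dots,C_{c-1}$, all that is known about a remaining vertex $x$ is that each $C_i(x)$ refused it. For different $x$, these events depend on disjoint sets of variables. So the bits between remaining vertices are unconditioned, their labels are independent, and $x$ has label $a$ with probability proportional to
$$\psi_a(x)=\prod_{i<c}\frac{1-p^{|C_i(x)\setminus V_a|}}{1-p^{|C_i(x)|}}\in[0,1].$$
If the growing class $C$ accepts $x$, then the label of $x$ is $a$ with probability proportional to
$$\psi_a(x)\,p^{|C\setminus V_a|}.\tag{5}$$

A label $a$ is *alive* if none of $C_1,\dots,C_{c-1}$ is contained in $V_a$. Other labels have $\psi_a=0$. An alive label is *blocked at $x$* if $C_i(x)\subseteq V_a$ for some $i<c$. A label that is not blocked at $x$ is not blocked at any later vertex.

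If $a$ is alive and not blocked at $x$, then $\psi_a(x)\ge1-W_a(x)$, where
$$W_a(x)=\sum p^{|C_i(x)\setminus V_a|}$$
and the sum is over those $i<c$ for which $C_i(x)$ meets both $V_a$ and its complement.

Let $\kappa=\kappa_c$ be the number of alive labels, and put $\kappa_0=b\ln^2n$. The class $C_c$ is *early* if $\kappa>\kappa_0$ and *late* otherwise. It is *regular* if, for every remaining $x$,

- $W_a(x)\le1/2$ for all alive $a$, and
- if $C_c$ is early, at most $\kappa_0/2$ labels are blocked at $x$.

These notions depend only on the earlier classes.

**Lemma 6.**
Conditionally on the earlier classes, a regular class has the following properties.

(a) Whatever its first member, it is pure with probability at least $\pi(\kappa)=\prod_{j\ge1}(1+2\kappa p^j)^{-1}=\Omega(\kappa/\Phi(\kappa))$.

(b) If it does not start in $V_a$, its head meets $V_a$ with probability $O(p)$.

(c) If it is early, its head has at least $j$ vertices of $V_a$ with probability $O\big(\prod_{l=0}^{j-1}b^l/\kappa\big)$.

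(d) If it is early, the probability that its first $s$ members lie in one part and its next member lies outside that part is $O(p^{s-1})$.

**Proof.**
Let $o$ be the label of the first member. It is not blocked there, so $\psi_o(x)\ge1/2$ at all later $x$. We apply (5) at the position of the next member, if there is one.

If the class is pure with $j$ members, the odds that the next member is outside $V_o$ are at most $2\kappa p^j:1$. This gives (a).

If the class is disjoint from $V_a$, the next member is in $V_a$ with probability at most $p^{|C|}/(\tfrac12p^{|C|-1})=2p$. This gives (b).

For an early class, $\sum_a\psi_a(x)\ge\kappa/4$. So if it has $l$ members in $V_a$, the next one is in $V_a$ with probability at most $4b^l/\kappa$. A union bound over positions in the head gives (c).

For (d), the case $s=1$ is trivial. For $s\ge2$, considering only members number 2 and $s+1$ gives the bound $(4b/\kappa)(2\kappa p^s)=8p^{s-1}$. □

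### 6.2 The First Two Decodings

**Lemma 7.**
Whp, the first decoding has a pure class of size at least $0.9r$ in every part.

**Proof.**
We use a standard exponential moment bound for adapted events. The probability that their conditional probabilities sum to at most $M$, while more than $2M+20\ln n$ of them occur, is at most $n^{-20}$.

Put $J(\kappa)=\lceil\log_b\kappa\rceil\le\lambda$. Call a class *rich for $a$* if it is early and its head has at least $J(\kappa)$ vertices of $V_a$, or if it is late and its head meets $V_a$.

We first consider only the classes before the first irregular one. Whp, the following bounds hold for them simultaneously.

1. *For each $\kappa$, there are $O(\ln n)/\pi(\kappa)$ classes with $\kappa_c=\kappa$.* This follows from Lemma 6(a), since a pure class decreases $\kappa$. For late classes $\pi(\kappa)=\Omega(\ln^{-2}n)$. So there are $O(b\ln^5n)$ late classes. For the same reason, $O(\ln^3n)$ of them start in any given part.

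2. *For each $a$, there are $O(\ln^5n)$ classes rich for $a$.* By Lemma 6(c), an early class is rich with probability $O(1/\Phi(\kappa))=O(\pi(\kappa)/\kappa)$. By bound 1, these probabilities sum to $O(\ln^2n)$. For late classes, use bound 1 and Lemma 6(b).

3. *For each $a$, the number of heads that meet $V_a$ is $o(r)$.* Late classes are covered by bound 2. For early classes the probabilities are $O(1/\kappa)$. By bound 1 and (1), their sum is
$$O(\ln n)\sum_{\kappa\le k}\Phi(\kappa)/\kappa^2=O(\ln^2n)\,n/k_*=O(r/\ln^5n).$$

4. *For $s\le h$, a class has more than $s$ members after $M_s=O(b^s\ln n)$ offers.* Indeed, a class of size $t$ accepts each offered vertex with probability at least $p^t$.

5. *Let $1\le j<s\le h$. Among any $M_s$ consecutive classes, $O(b^{s-j}/\ln n+\ln n)$ are early, satisfy $j<J(\kappa)$, and have at least $j$ vertices of $V_a$ in the head.* This follows from Lemma 6(c), because for such $j$ and $\kappa$,
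$$\prod_{l=0}^{j-1}\frac{b^l}\kappa=p^j\prod_{l=1}^{j}\frac{b^l}\kappa\le p^j\,\frac b\kappa\le\frac{p^j}{\ln^2n}.$$

6. *Let $s\le h$. Among any $M_s$ consecutive classes, $O(b\ln n)$ are early and satisfy the event in Lemma 6(d).*

Assume these bounds and the conclusions of Lemma 1, and assume that the first decoding has no accident. We show that every class is regular. Let $C_1,\dots,C_{c-1}$ be regular, and let $x$ be a remaining vertex.

Suppose that $i<c$ and $|C_i(x)|\le s\le h$. The first members of $C_i,\dots,C_{c-1}$ precede $x$ and were all offered to $C_i$. By bound 4, $C_i$ is therefore one of the last $M_s$ classes before $C_c$.

We split $W_a(x)$ into three sums.

- Rich classes contribute $O(p\ln^5n)$ by bound 2.
- If $C_i$ is not rich and $|C_i(x)|\ge h$, then $C_i(x)$ has at least $5\lambda$ members outside $V_a$. These classes contribute at most $np^{5\lambda}$.
- Any other contributing class is early, and $C_i(x)$ has $s<h$ members, of which $j<J(\kappa_i)$ are in $V_a$. Its term is $p^{s-j}$, where $1\le j<s$. By bound 5, these classes contribute $O(1/\ln n+p\ln n)$.

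Hence $W_a(x)=o(1)$.

If $C_c$ is early, so are all classes before it. A label $a$ blocked at $x$ comes from a class $C_i$ with $C_i(x)\subseteq V_a$ but $C_i\not\subseteq V_a$. Let member number $s+1$ be its first member outside $V_a$. Then $|C_i(x)|\le s<5\lambda$, since there is no accident. By bound 6, the number of blocked labels is $O(b\ln n)\le\kappa_0/2$. Thus $C_c$ is regular, and bounds 1–6 apply to all classes.

Finally, we count the vertices of $V_a$ in classes that are not pure. By bound 3, $o(r)$ of them lie in heads. If a vertex of $V_a$ joins a class after its head, then the head has fewer than $5\lambda$ vertices outside $V_a$, so the class is rich for $a$. By bound 2 and Lemma 1(b), the rich classes that are not pure contain
$$O(\ln^5n)(7pr+20\ln n)=o(r)$$
vertices of $V_a$. All other vertices of $V_a$ lie in pure classes, and $V_a$ contains at most one class. □

**Theorem 3.**
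Let $p\le n^{-\alpha}$ for a fixed $\alpha>0$, and let $k\le k_*/\ln^7n$. If IG starts from a random permutation and its first move is reverse or largest first, then whp its second decoding is the unique optimal covering.

**Proof.**
Let $P_a\subseteq V_a$ be the pure class from Lemma 7. No younger class meets $V_a$, since $P_a$ accepts every vertex of $V_a$ that is offered to it. So after the reverse move, $P_a$ precedes all other blocks that meet $V_a$. By Lemma 1(c), the same holds after the largest first move.

By Lemma 1(b), no vertex outside $V_a$ is adjacent to all of $P_a$. By induction along the new permutation, each $P_a$ opens a class of its own, and every later vertex of $V_a$ joins that class. The result is the planted covering, which is the unique optimum by Lemma 1(d). □

The version of IG in [1] chooses the reverse move with a fixed probability $p_{rev}$. Under the assumptions of Theorem 3, it finds the optimum in $O(|V|+|E|)$ time with probability at least $p_{rev}-o(1)$.

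## 7. CONCLUSION AND DISCUSSION

In this paper, we located the threshold of the order-based representation on graphs with planted cliques, for every $p\le1/2$ and up to polylogarithmic factors. Below $k_*$, few decodings give the optimum. Above $k_*$, about $k/k_*$ decodings are needed just to get under $n/(11\lambda)$ classes, whatever operators are used.

For $n^{-1}\le p\le n^{-1/3}$, the critical clique size is $\sqrt{np}$. In the experiments of [1], this quantity ranges from about 1.7 to 5.5, and the harder region was observed to begin near $r=3$. The agreement is only suggestive, since our theorems are asymptotic and our parts have random sizes, whereas those in [1] have equal sizes.

For $p=1/2$ and $k=n^\varepsilon$ with fixed $0<\varepsilon<1/2$, the problem is solvable in polynomial time [10], yet every order-based algorithm needs $n^{\varepsilon-o(1)}$ decodings. To avoid this cost, a heuristic must read something from the graph that GCC does not return, such as degrees or common neighborhoods.

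Several questions remain open. Theorem 3 does not cover the random move or constant $p$. In those cases we have only the bound of Lemma 5 for IG. Above the threshold, we have not determined the exact number of decodings needed. No superpolynomial lower bound can hold for all order-based algorithms, since $\binom n2$ decodings reveal the whole graph. Whether IG itself needs superpolynomial time for $p=1/2$ and $k=n^\varepsilon$ is a natural next question.
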